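\documentclass[pra,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Estimating the Regularized Quantum Hockey--Stick Divergence
from One Exponential Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hockey--stick divergence measures the distinguishability of two quantum
states at a given threshold. Liu and Shi recently stated a dimension-independent
guarantee for estimating its Gaussian regularization from copies on noisy
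circuits. Their argument approximates a Fourier integral in several stages and
bounds the resulting errors. We give a shorter proof that makes no
approximation. One exponential series writes the regularized divergence exactly
in terms of Hadamard tests built from partial swaps. The total weight of the
series controls the number of samples, and its first moment controls both the
depth and the effect of noise. The estimator is unbiased on ideal hardware, all
constants are explicit, and the only theorem the proof quotes is Hoeffding's
inequality.
\end{abstract}

\maketitle

\section{Introduction}

For probability distributions $p$ and $q$, the Hockey--stick divergence is the
mass by which $p$ exceeds $tq$. Its quantum version
$E_t(\rho\|\sigma)=\Tr(\rho-t\sigma)_+$ appears in converse bounds for
communication~\cite{sw} and characterizes quantum differential
privacy~\cite{hrf}. An auditor who receives only the outputs of a device must
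estimate it from copies of $\rho$ and $\sigma$.

Without smoothing, this task is expensive. At $t=1$ and constant precision it
takes $\Theta(d^2/\ln^4d)$ copies in dimension $d$~\cite{wang,cgw}, and even with
purified oracle access the cost grows with the rank~\cite{patel}. Liu and
Shi~\cite{ls} therefore consider a Gaussian regularization $E_t^{(\eta)}$. Their
main result, Theorem~1 of Ref.~\cite{ls}, states that for fixed $\eta>0$,
threshold $t$ and failure probability $\beta$, precision $\varepsilon$ is reached
with
\begin{equation}\label{eq:ls}
N=\widetilde O\bigl(\varepsilon^{-2}\ln^2(1/\varepsilon)\bigr),\qquad
a=O\bigl(\eta^{-3/4}\varepsilon^{-1/2}\bigr),\qquad
b=\widetilde O(\varepsilon^3).
\end{equation}
Here $N$ counts the samples on each of two sides, $a$ is the typical depth of a
sample, and $b$ is the tolerated error per gate.

Their estimator samples a Fourier representation and reads it out by Hadamard
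tests, a pattern also used for entropies~\cite{wzw} and phase
estimation~\cite{wbc}. Short evolution times are cut out and treated by a Taylor
approximation and separate SWAP tests. The other times are simulated by a product
formula and density-matrix exponentiation~\cite{lmr}, and the depth bound rests on
a cancellation in the Trotter error. Virtual density-matrix
exponentiation~\cite{wada} offers a more accurate simulation. For mixed states,
however, it has its own truncation analysis, and it does not by itself address the
singular weight at short times. This leads to our question: \emph{Can the
guarantee be proved without approximating anything?}

In this note we show that it can (Theorem~\ref{thm:perf}). We combine three known
ideas. Pichler \emph{et al.}~\cite{pichler} computed exactly the signal of a
sequence of controlled partial swaps of finite angle. Kimmel \emph{et
al.}~\cite{kimmel} obtained signed combinations of states by choosing the state
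and the sign at random. Granet and Dreyer~\cite{gd} showed that a Poisson number
of finite-angle Pauli rotations reproduces a time evolution on average, up to a
known factor; Eq.~\eqref{eq:series} below is their identity, with partial swaps in
place of rotations. Our contribution is to insert this identity in the Fourier
integral, using the angle $\operatorname{arccot}y$ at time $y$. The known factor
then stays bounded. Moreover, the singularity at $y=0$ lies entirely in the
constant term of the series, which has no imaginary part and drops out.

Section~\ref{sec:prelim} describes the target and the circuit model,
Section~\ref{sec:alg} states the theorem and the estimator, and
Section~\ref{sec:comp} compares the two proofs. The complete proof occupies
Appendices~\ref{app:aux} and~\ref{app:thm}.

\section{Preliminaries}\label{sec:prelim}

\emph{Notation.} Let $\rho$ and $\sigma$ be $n$-qubit states, $t\ge1$ and
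$\eta>0$. We put
\begin{equation}
s=1+t,\qquad H=\rho-t\sigma,\qquad A=H/s,\qquad
\kappa=\eta/s^2,\qquad L=1+1/\kappa .
\end{equation}
The letter $\tau$ stands for either $\rho$ or $\sigma$, the two \emph{sides} of
the estimator.

\emph{Regularized divergence.} Following Ref.~\cite{ls}, define
$E_t^{(\eta)}=\Tr g_\eta(H)$ with
$g_\eta(\lambda)=\frac\lambda2\bigl(1+\erf\frac{\lambda}{2\sqrt\eta}\bigr)$.
Since $H/\sqrt\eta=A/\sqrt\kappa$, linearity of the trace gives
\begin{equation}\label{eq:omega}
E_t^{(\eta)}=\omega_\rho-t\,\omega_\sigma,\qquad
\omega_\tau:=\frac12+\frac12\Tr\Bigl(\tau\erf\frac{A}{2\sqrt\kappa}\Bigr).
\end{equation}

\emph{Circuits and noise.} A circuit acts on a control qubit, a working register
and a register for fresh copies. With $\mathsf S$ the swap of the two registers,
the controlled partial swap is
\begin{equation}
U_\theta=\ket0\bra0\otimes I+\ket1\bra1\otimes e^{i\theta\mathsf S},\qquad
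e^{i\theta\mathsf S}=\cos\theta\,I+i\sin\theta\,\mathsf S .
\end{equation}
As in Ref.~\cite{ls}, each $U_\theta$ counts as one gate layer, noise is charged
once per layer, and classical sampling is exact. We also count one layer for
preparing the control and one for measuring it. \emph{Error rate at most $\gamma$}
means that each layer is implemented by a channel whose distance
$\frac12\|\cdot\|_\diamond$ from the ideal one is at most $\gamma$, and that
different runs are independent. This includes the depolarizing noise of
Ref.~\cite{ls}. (If each layer is compiled into $m$ smaller gates of error rate
$\gamma'$, take $\gamma=m\gamma'$.) We measure typical depth by the mean depth,
which bounds every fixed quantile up to a constant by Markov's inequality. Depth
bounds are rounded up to at least one layer.

\section{Algorithm and main theorem}\label{sec:alg}

\begin{theorem}[performance guarantee]\label{thm:perf}
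Let $t\ge1$, $\eta>0$, $0<\varepsilon<1/2$ and $0<\beta<1$. Put $Z=2+\ln L$ and
\begin{equation}\label{eq:res}
N=\Bigl\lceil\frac{8s^2Z^2}{\varepsilon^2}\ln\frac2\beta\Bigr\rceil,\qquad
a=\frac{3L}{Z},\qquad b=\frac{\varepsilon}{12sL}.
\end{equation}
The estimator $\hat E_t=\hat\omega_\rho-t\hat\omega_\sigma$ described below uses
only independent copies of $\rho$ and $\sigma$. It takes $N$ samples per side,
each of mean depth at most $a$. At every error rate $\gamma\le b$,
\begin{equation}\label{eq:goal}
\Pr\bigl[\,|\hat E_t-E_t^{(\eta)}|\le\varepsilon\,\bigr]\ge1-\beta ,
\end{equation}
and $\E[\hat E_t]=E_t^{(\eta)}$ when $\gamma=0$. In particular, for fixed $t$ and
$\beta$ and every fixed $\eta>0$,
\begin{equation}\label{eq:asym}
N=O\bigl(\varepsilon^{-2}\ln^2(1/\varepsilon)\bigr),\qquad
a=O\bigl(\eta^{-3/4}\varepsilon^{-1/2}\bigr),\qquad
b=\Omega(\varepsilon^3).
\end{equation}
On the whole range $\eta\ge\varepsilon^2$, the constants in
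Eq.~\eqref{eq:asym} do not depend on $\eta$.
\end{theorem}

A larger tolerance $b$ is a stronger guarantee, so Eq.~\eqref{eq:asym} gives the
theorem of Liu and Shi. It covers both the fixed $\eta$ of their statement and the
choice $\eta=\varepsilon^2$ made in their appendices. The estimator is built in
three steps.

\emph{Step 1: an exact series.} We start, as Ref.~\cite{ls} does, from the Fourier
integral
\begin{equation}\label{eq:fourier}
\omega_\tau=\frac12+\frac1\pi\int_0^\infty\frac{e^{-\kappa y^2}}{y}\,
\Imag\Tr\bigl(\tau e^{iyA}\bigr)\,dy .
\end{equation}
For $y>0$ let $r=\sqrt{1+y^2}$, $\theta=\operatorname{arccot}y$, and
\begin{equation}
B_y=\cos\theta\,I+i\sin\theta\,A=\frac{yI+iA}{r}.
\end{equation}
Then $iyA=yrB_y-y^2I$, and hence
\begin{equation}\label{eq:series}
e^{iyA}=e^{-y^2}\sum_{k\ge0}\frac{(yr)^k}{k!}\,B_y^k .
\end{equation}
The term $k=0$ contributes nothing to Eq.~\eqref{eq:fourier}, because
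$\Imag\Tr\tau=0$. What remains is (Lemma~\ref{lem:series})
\begin{equation}\label{eq:mix}
\omega_\tau=\frac12+\sum_{k\ge1}\int_0^\infty w_k(y)\,
\Imag\Tr\bigl(\tau B_y^k\bigr)\,dy,\qquad
w_k(y):=\frac{e^{-(1+\kappa)y^2}}{\pi y}\,\frac{(yr)^k}{k!}.
\end{equation}

\emph{Step 2: sampling.} The weights $w_k(y)$ are positive and do not depend on
the states. Their total mass is at most $Z$ (Lemma~\ref{lem:series}). Draw a pair
$(k,y)$ with $k\ge1$ according to the density $w_k(y)/Z$. With the leftover
probability set $k=0$; such a sample runs no circuit and has the value $X=0$.

\emph{Step 3: the circuit.} Given $(k,y)$ with $k\ge1$, prepare the control in
$\ket+$ and load a copy of $\tau$ into the working register. Perform $k$
independent rounds of the following form:
\begin{itemize}
\item with probability $1/s$, load a fresh copy of $\rho$ and apply $U_\theta$;
\item with probability $t/s$, load a fresh copy of $\sigma$ and apply
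$U_{-\theta}$.
\end{itemize}
The copy register is discarded after each round. Finally measure the Pauli
operator $Y$ on the control. The outcome $\pm1$ has mean $\Imag\Tr(\tau B_y^k)$
(Lemma~\ref{lem:circuit}). The value $X$ of the sample is $Z$ times this outcome.

\emph{Classical post-processing.} Take $N$ independent samples
$X_1^\tau,\dots,X_N^\tau$ on each side and return
\begin{equation}\label{eq:est}
\hat E_t=\hat\omega_\rho-t\,\hat\omega_\sigma,\qquad
\hat\omega_\tau=\frac12+\frac1N\sum_{j=1}^NX_j^\tau .
\end{equation}

\emph{Gap and compensation.} The other two theorems of Ref.~\cite{ls} carry over
by the short arguments given there. Their Theorem~2 is the identity
\begin{equation}\label{eq:gap}
\lambda_+-g_\eta(\lambda)=\frac{|\lambda|}2\erfc\frac{|\lambda|}{2\sqrt\eta},
\end{equation}
summed over the eigenvalues of $H$. For their Theorem~3, let $\mathrm F$ equal
$g_\eta$ on $[0,\infty)$ and the identity on $(-\infty,0)$. This is an increasing
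bijection with $\mathrm F(x)\le x$, so $\mathrm F^{-1}(\hat E_t)\ge\hat E_t$. The
positive eigenvalues of $H$ sum to $E_t$, so each is at most $E_t$, and
$g_\eta\le0$ on the others. Thus $E_t^{(\eta)}\le\mathrm F(E_t)$. On ideal
hardware our estimator is unbiased, and $\mathrm F^{-1}(\E[\hat E_t])\le E_t$
follows with no error term.

\section{Comparison and performance}\label{sec:comp}

\emph{Comparison.} Table~\ref{tab:comp} lists the parts of the earlier argument
that are no longer needed. Our estimator has no cutoff and no step size, so the
only errors to bound are sampling error and hardware noise.

\begin{table}[h]
\caption{The two proofs and their resource bounds, for fixed $t$ and $\beta$.}
\label{tab:comp}
\begin{tabular}{|l|c|c|}
\hline
 & Ref.~\cite{ls} & This work\\
\hline
Short times & cutoff, Taylor bound, SWAP tests & no separate circuit\\
Time evolution & product formula, trace-level error bound & Eq.~\eqref{eq:series}\\
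Partial swap & expanded to first order & evaluated exactly\\
Bias without noise & budgeted at $O(\varepsilon)$ & zero\\
\hline
$N,\ a,\ b$ at fixed $\eta$ &
$\widetilde O(\varepsilon^{-2}),\ O(\varepsilon^{-1/2}),\ \widetilde O(\varepsilon^3)$ &
$O(\varepsilon^{-2}),\ O(1),\ \Theta(\varepsilon)$\\
$N,\ a,\ b$ at $\eta=\varepsilon^2$ &
$\widetilde O(\varepsilon^{-2}),\ O(\varepsilon^{-2}),\ \widetilde O(\varepsilon^3)$ &
$O(\varepsilon^{-2}\ln^2\frac1\varepsilon),\ O(\varepsilon^{-2}),\ \Theta(\varepsilon^3)$\\
\hline
\end{tabular}
\end{table}

Exact evaluation also accounts for an effect that the error budget of
Ref.~\cite{ls} omits. That budget treats each Trotter factor $e^{i\rho\Delta y}$
as exact, whereas a partial swap supplies $\cos\Delta y\,I+i\sin\Delta y\,\rho$.
On small eigenvalues, $y/\Delta y$ such factors have modulus about
$e^{-y\Delta y/2}$. This is a constant loss for the values
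$y\sim\varepsilon^{-1}$ and $\Delta y\sim\varepsilon$ used there. In
Eq.~\eqref{eq:series} the loss is compensated exactly by the weights.

\emph{Empty samples.} The depth bound in Eq.~\eqref{eq:asym} does not rely on the
samples with $k=0$. For $\eta\le1$ we have $\kappa\le1/4$, so
$\int_0^\infty w_1\,dy\ge[4\pi(1+\kappa)]^{-1/2}>1/4$. The circuits that are
actually run thus have mean depth at most $12L$, and Appendix~\ref{app:thm}
bounds $L$ itself.

\emph{Dependence on the regularization.} For fixed $t$ and $\beta$, the estimator
consumes $O(\varepsilon^{-2}LZ)$ copies on average. As $\eta\to0$ at a small
constant precision, this is optimal up to logarithms.

\begin{proposition}[cost of small $\eta$]\label{prop:lower}
Let $t=1$ and $\beta=1/6$, and let $\varepsilon$ be a sufficiently small constant.
An estimator that satisfies Eq.~\eqref{eq:goal} for all $n$ and all pairs of
states must, on some pair, use an expected number
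$\Omega\bigl(\eta^{-1}/\ln^4(1/\eta)\bigr)$ of copies as $\eta\to0$.
\end{proposition}

Appendix~\ref{app:lower} derives this from a lower bound of Wang~\cite{wang}; it
plays no part in the proof of Theorem~\ref{thm:perf}. It shows that
Eq.~\eqref{eq:ls} cannot be read with all constants uniform over all $\eta>0$.
Each layer consumes $O(1)$ copies, so that reading would make $O(\eta^{-3/4})$
copies sufficient. The constant in $a$ alone can be made uniform, at the price of
more samples. Our proof is valid for any larger $Z$, which adds empty samples, and
$Z=2+\ln L+L^{1/4}$ gives $a\le3L^{3/4}$ for every $\eta$.

\section{Conclusion}

We have derived the performance guarantee of Liu and Shi from an exact circuit
identity, the exponential series and two elementary integral bounds. The argument
also removes the algorithmic bias, allows arbitrary gate errors of bounded diamond
norm, and makes the depth independent of the precision when $\eta$ is fixed. A gap
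of logarithmic factors in $1/\eta$ remains between our copy count and
Proposition~\ref{prop:lower}. We do not know whether circuits with a single
control qubit can close it.

\appendix

\section{Detailed proofs}

\subsection{Auxiliary lemmas}\label{app:aux}

\emph{The circuit identity.}

\begin{lemma}\label{lem:circuit}
Given $(k,y)$, the outcome of the ideal circuit in Step~3 has mean
$\Imag\Tr(\tau B_y^k)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the joint state of the control and the working register, and let
$C=\bra1\Gamma\ket0$. Initially $C=\tau/2$. For a fresh copy in the state $\nu$,
\[
\bigl(\Tr_2[\mathsf S(C\otimes\nu)]\bigr)_{pq}=\sum_jC_{jq}\nu_{pj}=(\nu C)_{pq}.
\]
Applying $U_{\pm\theta}$ and discarding the copy therefore maps $C$ to
\[
\Tr_2\bigl[e^{\pm i\theta\mathsf S}(C\otimes\nu)\bigr]
=(\cos\theta\,I\pm i\sin\theta\,\nu)\,C .
\]
In Step~3 the average of $\pm\nu$ is $(\rho-t\sigma)/s=A$, so one round, averaged
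over its random choice, maps $C$ to $B_yC$. After $k$ independent rounds,
$C=B_y^k\tau/2$. The observable $Y=-i\ket0\bra1+i\ket1\bra0$ has mean
$2\Imag\Tr C$.
\end{proof}

\emph{The series and its weights.}

\begin{lemma}\label{lem:series}
The weights satisfy
\begin{equation}\label{eq:moments}
\sum_{k\ge1}\int_0^\infty w_k(y)\,dy\le Z,\qquad
\sum_{k\ge1}\int_0^\infty k\,w_k(y)\,dy\le L,
\end{equation}
and Eq.~\eqref{eq:mix} holds.
\end{lemma}

\begin{proof}
Since $yr\le(y^2+r^2)/2=y^2+\frac12$, we have $e^{yr-y^2}\le\sqrt e<\pi$. Summing
the exponential series and using $r\le1+y$ gives
\begin{equation}\label{eq:point}
\sum_{k\ge1}w_k(y)\le\frac{e^{-\kappa y^2}}{y},\qquad
\sum_{k\ge1}k\,w_k(y)=\frac r\pi\,e^{yr-y^2}e^{-\kappa y^2}
\le(1+y)\,e^{-\kappa y^2}.
\end{equation}
For the total mass, use the second bound on $(0,1)$. On $(1,\infty)$ use the first
bound and $e^{-u}\le1/(1+u)$. The mass is then at most
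\[
\int_0^1(1+y)\,dy+\int_1^\infty\frac{dy}{y(1+\kappa y^2)}
=\frac32+\frac12\ln L\le Z .
\]
By the second bound and $\kappa^{-1/2}\le L/2$, the first moment is at most
\[
\int_0^\infty(1+y)\,e^{-\kappa y^2}dy
=\frac{\sqrt\pi}{2\sqrt\kappa}+\frac1{2\kappa}\le L .
\]

For real $\lambda$,
\[
\erf\frac{\lambda}{2\sqrt\kappa}
=\frac2\pi\int_0^\infty e^{-\kappa y^2}\,\frac{\sin\lambda y}{y}\,dy .
\]
Indeed, both sides vanish at $\lambda=0$ and, by the Fourier transform of a
Gaussian, both have derivative $e^{-\lambda^2/4\kappa}/\sqrt{\pi\kappa}$. Applying
this to the eigenvalues of $A$ in Eq.~\eqref{eq:omega} gives
Eq.~\eqref{eq:fourier}. Now insert Eq.~\eqref{eq:series} and omit the term $k=0$,
whose trace against $\tau$ is real. The sum and the integral may be exchanged
because $\|B_y\|\le1$ and the weights have finite mass. This is
Eq.~\eqref{eq:mix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perf} (performance guarantee)}
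\label{app:thm}

\begin{proof}
\emph{Mean.} By Lemma~\ref{lem:series}, Step~2 defines a probability distribution.
On ideal hardware, Lemma~\ref{lem:circuit} and Eq.~\eqref{eq:mix} give
$\E[X^\tau]=\omega_\tau-\frac12$. Hence $\E[\hat E_t]=E_t^{(\eta)}$.

\emph{Depth.} A sample has $k+2$ layers if $k\ge1$ and none if $k=0$, so it has at
most $3k$ layers. By Eq.~\eqref{eq:moments}, $\E[k]\le L/Z$. The mean depth is
therefore at most $3L/Z=a$.

\emph{Noise.} Replace the ideal layers by the noisy ones, one at a time. The
outcome distribution moves by at most $3k\gamma$ in total variation, so the mean of
the $\pm1$ outcome moves by at most $6k\gamma$. Thus $\E[X^\tau]$ moves by at most
$6\gamma Z\,\E[k]\le6\gamma L$. For $\gamma\le b$ this yields
\[
\bigl|\E[\hat E_t]-E_t^{(\eta)}\bigr|\le6\gamma sL\le\varepsilon/2 .
\]

\emph{Fluctuation.} Hoeffding's inequality~\cite{hoeffding} states that the
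average of $N$ independent variables in $[-R,R]$ differs from its mean by more
than $u$ with probability at most $2e^{-Nu^2/(2R^2)}$. With or without noise, the
variables $X_j^\rho-tX_j^\sigma$ are independent and lie in $[-sZ,sZ]$. Therefore
\[
\Pr\bigl[\,|\hat E_t-\E[\hat E_t]|>\varepsilon/2\,\bigr]
\le2\exp\Bigl(-\frac{N\varepsilon^2}{8s^2Z^2}\Bigr)\le\beta .
\]
The last two displays prove Eq.~\eqref{eq:goal}.

\emph{Orders of growth.} For fixed $\eta$, both $L$ and $Z$ are constants. Then
$N=O(\varepsilon^{-2})$, $a=O(1)$ and $b=\Theta(\varepsilon)$, which implies
Eq.~\eqref{eq:asym}. For $\eta\ge\varepsilon^2$,
\[
L=1+s^2\eta^{-1}\le1+s^2\eta^{-3/4}\varepsilon^{-1/2}\le1+s^2\varepsilon^{-2}.
\]
Substituting these bounds in Eq.~\eqref{eq:res} gives Eq.~\eqref{eq:asym} with
constants that depend only on $t$ and $\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (cost of small $\eta$)}
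\label{app:lower}

\begin{proof}
We use Theorem~1.5 of Ref.~\cite{wang} at constant precision. For a sufficiently
small constant $\varepsilon_0>0$, estimating the trace distance $E_1$ of two
unknown $d$-dimensional states within $\varepsilon_0$, with probability at least
$2/3$, requires $\Omega(d^2/\ln^4d)$ copies.

Take $\varepsilon\le\varepsilon_0/2$, and let $d$ be the largest power of two not
exceeding $\varepsilon_0/(2\sqrt\eta)$. Since $u\erfc u\le1$ for $u\ge0$,
Eq.~\eqref{eq:gap} gives $|E_1-E_1^{(\eta)}|\le d\sqrt\eta\le\varepsilon_0/2$.
Suppose the estimator uses at most $T$ copies on average on every pair, and abort
it if it asks for more than $6T$. By Markov's inequality, it still estimates $E_1$
within $\varepsilon_0$ with probability at least $1-\frac16-\frac16$. Hence
$T=\Omega(d^2/\ln^4d)=\Omega\bigl(\eta^{-1}/\ln^4(1/\eta)\bigr)$.
\end{proof}

\end{document}
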